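# A Short Proof of a Factor 2 Bound for the Vital Core Connectivity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be a complete graph with non-negative edge costs, let $V^*\subseteq V$ be non-empty, and let $k\ge l\ge 1$ be integers. The *vital core connectivity problem* (VCC) asks for a cheapest $k$-edge connected spanning multi-subgraph of $G$ whose restriction to $V^*$ is $l$-edge connected. Boyd and Cameron bounded its approximation guarantee, and the integrality gap of its cut relaxation, by $\frac83$, $\frac{19}{6}$ or $\frac52$, depending on $k$ and $l$. We give a short proof that both bounds can be taken to be 2, for all $k$ and $l$. The algorithm solves one linear program, and the proof of the gap bound is self-contained and has no case analysis on $k$ and $l$. For $l=1$ we show that the gap is exactly 2. This corrects the gap bounds previously stated for $l=1$, $k\le 2$; the approximation guarantees $1$ and $\frac32$ for these two cases remain valid.

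## 1 Introduction

Some centres of a network may matter more than others. One may then want the whole network to survive link failures, and the important centres to stay well connected without help from the rest. Boyd and Cameron [1] (see also [2]) modelled this as follows. The input is a complete graph $G=(V,E)$ with costs $c\in\mathbb R^E_{\ge0}$, a non-empty set $V^*\subseteq V$ of *vital* vertices, and integers $k\ge l\ge1$. Problem VCC$(k,l,V^*)$ is to buy edges at minimum cost, with repetition allowed, so that the resulting multigraph is $k$-edge connected on $V$ and induces an $l$-edge connected multigraph on $V^*$. The problem is NP-hard [1]. Its *integrality gap* is the supremum of the ratio between its optimal value and that of the cut relaxation LP(VCC), stated in Section 2.

The main result of [1] bounds the approximation guarantee and the integrality gap. For $l\ge2$ (Theorem 17 and Corollary 19 there) the bound is

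$$
\omega_{k,l}=\begin{cases}\frac12\left(3+\frac kl\right)+\eta, & l\ge\lceil k/2\rceil,\\[2pt] 3-\frac lk+\eta, & l<\lceil k/2\rceil,\end{cases}
$$

where $\eta\in\{0,\frac1{2k},\frac1{2l},\frac1{2l}-\frac1{2k}\}$ depends on the range and on the parities of $k$ and $l$. For $l=1$ (Theorem 22 and Corollary 24 there) the stated bound is $\alpha_k=\frac52-\frac2k$ for even $k$, and $\alpha_k=\frac52-\frac3{2k}$ for odd $k$. These give the constants $\frac83$, $\frac{19}6$ and $\frac52$. The proof combines copies of two spanning trees and three $T$-joins. It rests on linear descriptions of spanning trees, of "extended" spanning trees and of $T$-joins, and it treats eight cases. We know of no other proof.

In this paper we prove the bound 2 for all $k\ge l\ge 1$. We ask for more than the problem does: deleting a set of edges may split the network into $t$ pieces only if we have bought at least $k(t-1)$ edges from that set, and likewise for the core with $l$ in place of $k$. Twice any fractional solution of VCC meets this stronger requirement, and the linear program that expresses it has integer extreme points. These two facts give the theorem.

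The bound 2 implies the three constants above. It also implies the finer bounds, since $\omega_{k,l}\ge2$ always (with equality only for $k=l$) and $\alpha_k\ge2$ for $k\ge3$. Only $\alpha_1=1$ and $\alpha_2=\frac32$ remain. We recover these as approximation guarantees, and show that they are false as bounds on the integrality gap of LP(VCC). Our algorithm runs in polynomial time, but we do not claim the $O(|V|^3)$ time of the algorithms in [1].

The tools we use are classical. The contribution is to notice that they handle both requirements of VCC at once.

**VCC and Tree Packing**

Our stronger requirement is the condition of Nash-Williams [10] and Tutte [11] for a graph to contain $k$ edge-disjoint spanning trees, although we do not need their theorem. The count in Lemma 1(b) is the usual one showing that $2k$-edge connected graphs satisfy this condition; it also appears in Lemma 14 of [1]. Khuller and Vishkin [8] obtained a factor 2 for $k$-edge connected subgraphs in a similar spirit, by solving a stronger arborescence packing problem exactly.

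**VCC and Matroid Intersection**

Lemma 2 is an instance of Edmonds' polymatroid intersection theorem [5]. We prove it in full, by the standard argument with two chains of tight sets (see [9]). Boyd and Cameron remark that their linear description for $k=l=1$ can be derived using matroids, but they do not use matroids for general $k$ and $l$.

**VCC and Flexible Connectivity**

Chandrasekaran, Jiang and Kalathur [3] give a 2-approximation algorithm for a multigraph design problem with nested classes of edges. There each cut must meet *one* of several requirements, whereas VCC imposes both of its requirements.

Section 2.1 contains the two lemmas, and Section 2.2 the algorithm and the main theorem. Section 2.3, which the main theorem does not depend on, settles the remaining questions for $l=1$.

We close with some notation. Put
$$G_1=G,\quad k_1=k,\qquad G_2=G[V^*],\quad k_2=l .$$
For $S\subseteq V(G_i)$, let $\delta_i(S)$ be the set of edges of $G_i$ with exactly one end in $S$. For $F\subseteq E$, let $\kappa_i(F)$ be the number of components of $G_i-F$, and write $x(F)=\sum_{e\in F}x_e$. We identify a multi-subgraph with its vector of edge multiplicities. In statements about running time, costs are rational.

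## 2 The Vital Core Connectivity Problem

The solutions of VCC$(k,l,V^*)$ are exactly the integer feasible solutions of the following program, which is the relaxation LP(VCC) of [1]:

$$
\begin{aligned}
\text{minimize}\quad & cx\\
\text{subject to}\quad & x(\delta_i(S))\ge k_i, &&\text{for } i=1,2 \text{ and all } \emptyset\ne S\subsetneq V(G_i),\\
& x_e\ge0, &&\text{for all } e\in E.
\end{aligned}
$$

Define $p_i(F)=k_i\,(\kappa_i(F)-1)$. We compare LP(VCC) with a second program, LP(P):

$$
\begin{aligned}
\text{minimize}\quad & cy\\
\text{subject to}\quad & y(F)\ge p_i(F), &&\text{for } i=1,2 \text{ and all } F\subseteq E.
\end{aligned}
$$

Each $p_i$ is non-negative and integer-valued, and $p_i(\emptyset)=0$. It is also *supermodular*:

$$
p_i(A)+p_i(B)\le p_i(A\cap B)+p_i(A\cup B)\qquad\text{for all }A,B\subseteq E. \tag{1}
$$

Indeed, adding an edge $e$ to $F$ raises $\kappa_i(F)$ by one if $e$ is a bridge of $G_i-F$, and leaves it unchanged otherwise. A bridge remains a bridge when other edges are deleted. So adding the edges of $A\setminus B$ one at a time raises $p_i$ at least as much starting from $B$ as starting from $A\cap B$, which is (1).

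### 2.1 Preliminary Results

**Lemma 1** *(a) If $y$ is feasible for LP(P), then $y$ is feasible for LP(VCC).*

*(b) If $x$ is feasible for LP(VCC), then $2x$ is feasible for LP(P).*

**Proof:** (a) Taking $F=\{e\}$ gives $y_e\ge0$. Taking $F=\delta_i(S)$, for which $\kappa_i(F)\ge2$, gives $y(\delta_i(S))\ge k_i$.

(b) Fix $i$ and $F$, and let $S_1,\dots,S_t$ be the vertex sets of the components of $G_i-F$. If $t=1$, then $p_i(F)=0\le 2x(F)$. Otherwise, each cut $\delta_i(S_j)$ is contained in $F$, and no edge lies in more than two of these cuts. Hence
$$
2x(F)\ \ge\ \sum_{j=1}^t x(\delta_i(S_j))\ \ge\ k_i\,t\ \ge\ p_i(F). \qquad ■
$$

**Lemma 2** *Every extreme point of the feasible region of LP(P) is integer.*

**Proof:** Let $y$ be an extreme point, and call $F\subseteq E$ *$i$-tight* if $y(F)=p_i(F)$. If $A$ and $B$ are $i$-tight, then by (1),
$$
y(A)+y(B)\le p_i(A\cap B)+p_i(A\cup B)\le y(A\cap B)+y(A\cup B)=y(A)+y(B),
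$$
so $A\cap B$ and $A\cup B$ are $i$-tight.

For each $i$, take a longest chain $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_t$ of $i$-tight sets, and call the sets $F_j\setminus F_{j-1}$ the *$i$-blocks*. The $i$-blocks are disjoint, and $y$ has an integer sum on each of them. Moreover, every $i$-tight set $A$ is a union of $i$-blocks. This is because $A\cup F_t$ and $F_{j-1}\cup(A\cap F_j)$ are $i$-tight, so by the choice of the chain the first equals $F_t$ and the second equals $F_{j-1}$ or $F_j$.

Suppose that $N=\{e\in E: y_e\notin\mathbb Z\}$ is non-empty. For $d\in\mathbb R^N$, consider the equations
$$
d(B\cap N)=0,\qquad\text{for } i=1,2\text{ and each $i$-block $B$ that meets } N .
$$
A block that meets $N$ contains at least two edges of $N$, since its sum is an integer. Thus each $i$ contributes at most $|N|/2$ equations, with equality only if the $i$-blocks cover $N$. So either there are fewer than $|N|$ equations, or there are exactly $|N|$ and they are linearly dependent, because each of the two groups adds up to $d(N)=0$. In both cases there is a solution $d\ne0$.

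Extend $d$ by zero outside $N$. Then $d$ sums to zero on every block, and hence on every tight set. So $y+\varepsilon d$ and $y-\varepsilon d$ are both feasible for small $\varepsilon>0$, which is impossible for an extreme point. ■

### 2.2 Approximation Algorithm and Integrality Gap

LP(P) is feasible by Lemma 1(b), and its feasible region lies in the non-negative orthant. Since $c\ge0$, it has an optimal extreme point.

**Algorithm P**

*Input:* A complete graph $G=(V,E)$, costs $c\ge0$, a non-empty set $V^*\subseteq V$, and integers $k\ge l\ge1$.

1. Find an optimal extreme point $y$ of LP(P).
2. Return $y_e$ copies of each edge $e$.

For the running time only, we use two standard results of Grötschel, Lovász and Schrijver [7, Chapters 6 and 10]. First, a rational submodular function that can be evaluated in polynomial time can be minimized in polynomial time. Second, suppose that a polyhedron is defined by inequalities that each have polynomial encoding length, and that its separation problem is solvable in polynomial time. Then an optimal extreme point for a linear objective, if one exists, can be found in polynomial time.

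**Proposition 3** *Algorithm P returns a feasible solution of VCC$(k,l,V^*)$, and can be implemented in polynomial time.*

**Proof:** The vector $y$ is integer by Lemma 2 and feasible for LP(VCC) by Lemma 1(a).

The constraints of LP(P) have $0,1$ coefficients and integer right-hand sides between $0$ and $k|V|$. To separate a vector $z$ from them, minimize $z(F)-p_i(F)$ over $F\subseteq E$ for $i=1,2$. These functions are submodular by (1), so the two quoted results apply. ■

**Theorem 4 (Integrality Gap and Approximation Guarantee)** *Let $G=(V,E)$ be a complete graph with non-negative edge costs, let $\emptyset\ne V^*\subseteq V$, and let $k\ge l\ge1$ be integers. The solution returned by Algorithm P costs at most twice the optimal value of LP(VCC). Hence the integrality gap of LP(VCC) is at most 2, and Algorithm P is a 2-approximation algorithm for VCC$(k,l,V^*)$.*

**Proof:** Let $x$ be optimal for LP(VCC). By Lemma 1(b), $2x$ is feasible for LP(P), so $cy\le 2cx$. Since $cx$ is at most the optimal value of VCC$(k,l,V^*)$, the remaining claims follow from Proposition 3. ■

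### 2.3 The Special Case VCC$(k,1,V^*)$

For $l=1$, the gap bound of Theorem 4 is best possible.

**Proposition 5** *For $l=1$ and every $k\ge1$, the integrality gap of LP(VCC) is exactly 2.*

**Proof:** Take $n\ge3$ vital vertices and one further vertex $s$. Give cost 0 to the edges at $s$ and cost 1 to all others. Let $x$ be $k$ on the edges at $s$, $\frac12$ on a Hamilton cycle of $G[V^*]$, and $0$ elsewhere. Every cut of $G$ contains an edge at $s$, and every cut of $G[V^*]$ contains at least two edges of the cycle. So $x$ is feasible for LP(VCC), and it costs $n/2$.

An integer solution contains a spanning tree of $G[V^*]$, and so costs at least $n-1$. The gap is therefore at least $2-\frac2n$ for every $n$, and it is at most 2 by Theorem 4. ■

In particular, the gap bounds $1$ and $\frac32$ stated in Theorem 22 of [1] for $k=1,2$ fail already at $n=5$. The error is in Lemma 21 of [1], which applies to the cut formulation an integrality result proved for the partition formulation.

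The approximation guarantees for these two cases are correct, and we include a proof for completeness. For $k=2$ we add a $T$-join as in [1], following Christofides [4] and Wolsey [12]. A *$T$-join* is an edge set whose odd-degree vertices are exactly those of $T$. We use a theorem of Edmonds and Johnson [6]. For $c\ge0$ and $|T|$ even, a cheapest $T$-join of $G$ can be found in polynomial time, and it costs at most $cu$ for every $u\ge0$ with $u(\delta_1(S))\ge1$ whenever $|S\cap T|$ is odd.

**Proposition 6** *Algorithm P solves VCC$(1,1,V^*)$ exactly, and VCC$(2,1,V^*)$ has a $\frac32$-approximation algorithm.*

**Proof:** Let $k\in\{1,2\}$, and let $w$ be an optimal solution of VCC$(k,1,V^*)$. Let $y$ be the output of Algorithm P run with both requirements equal to 1. Since $w$ contains a spanning tree of each $G_i$, we have $w(F)\ge\kappa_i(F)-1$ for all $F$. So $w$ is feasible for the program that $y$ optimizes, and $cy\le cw$. This settles $k=1$.

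For $k=2$, let $T$ be the set of odd-degree vertices of $y$, and add a cheapest $T$-join to $y$. Taking $u=w/2$ shows that this adds at most $cw/2$ to the cost. The result is connected and has even degrees, so it is 2-edge connected, and its core is still connected. ■

This proof needs only that $w$ is feasible for LP(VCC) and satisfies $w(F)\ge\kappa_i(F)-1$ for all $i$ and $F$. So $1$ and $\frac32$ do bound the integrality gap once these inequalities are added to the relaxation.

## 3 Conclusion

Replacing the cut constraints of VCC by constraints on the number of components costs a factor of at most 2 and yields a linear program with integer extreme points. Edges inside the core then count towards both requirements, with no need to combine separate solutions. The resulting gap bound is exact for $l=1$. We have not determined the exact gap for $l\ge2$.
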